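# Querying Circumscribed Description Logic Knowledge Bases: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz, Manière, and Nolte showed that evaluating unions of conjunctive queries on circumscribed knowledge bases is 2ExpTime-complete in combined complexity and $\Pi_2^P$-complete in data complexity, for all description logics between $\mathcal{EL}$ and $\mathcal{ALCHIO}$. In their setting, concept names may be fixed or minimized with priorities, and all role names vary. We give a shorter proof of this theorem. Both upper bounds come from one elementary algorithm, which replaces two separate constructions in the original proof. We also simplify both hardness reductions for $\mathcal{EL}$, starting from the same hard problems and still minimizing only one concept name.

## 1 Introduction

Circumscription makes a description logic (DL) non-monotonic by discarding the models in which selected concept names are larger than necessary. This allows one to express defaults and to declare parts of the data essentially complete. It also interferes with the usual approach to query evaluation, which is to unravel a countermodel into a forest. Unraveling copies elements, and the copies may destroy minimality.

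Lutz, Manière, and Nolte (2023), henceforth LMN, overcame this difficulty for conjunctive queries (CQs) and their unions (UCQs). Their main result consists of the four bounds in Table 1. We prove all four at their original strength and under their original numbers. We do not revisit their further results on DL-Lite and on the combined complexity of atomic queries (AQs).

| | $\mathcal{ALCHIO}$, UCQs | $\mathcal{EL}$, one minimized and no fixed concept name |
|---|---|---|
| *Combined complexity* | in 2ExpTime (Thm. 1) | 2ExpTime-hard for CQs (Thm. 2) |
| *Data complexity* | in $\Pi_2^P$ (Thm. 3) | $\Pi_2^P$-hard for AQs (Thm. 4) |

*Table 1: The bounds proved in this paper. Role names always vary.*

LMN first eliminate nominals, normalize the TBox, and unravel countermodels around a core of rare elements. Their proof then forks. For combined complexity, they assemble models from mosaics that carry saturated sets of partial query matches. For data complexity, they fold the unraveling into a finite quotient and lift query matches back through it.

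Our proof keeps their idea of a core, but it neither propagates partial matches nor constructs a finite countermodel. We cut the query at the core and decide in advance which connected pieces must have no match. In a tree, a connected piece with $k$ atoms lies within $k$ levels of its topmost node, so avoiding the chosen pieces is a condition on subtrees of depth $k$. There are doubly exponentially many such subtrees, and only polynomially many when the TBox and query are fixed. One elimination procedure thus gives both upper bounds. Nominals need no separate treatment, and no normal form is used.

The upper bounds are proved from the definitions. Two routine lemmas and the two reductions are proved in the appendix.

**Related Work.** The closest work is LMN. Our Lemma 3 is a variant of their Core Lemma and rests on the same counting idea. Filtration and copying of elements were applied to circumscribed DLs by Bonatti, Lutz, and Wolter (2009). Lutz and Manière (2024) extend the approach by cores and mosaics to the guarded fragment, where the combined complexity is Tower-complete.

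The remaining tools come from query evaluation without circumscription. Choosing forbidden subqueries in advance is the spoiler technique of Lutz (2008). Trees whose depth depends on the query appear in the blocking conditions of Levy and Rousset (1998) and of Ortiz, Calvanese, and Eiter (2008). Lutz, Seylan, and Wolter (2019) use bounded-depth pieces with edges back to the ABox to handle closed predicates. Elimination procedures go back to Pratt (1979). Our contribution is an arrangement of these tools that makes both long arguments of LMN unnecessary. The ideas that our reductions take from LMN are named where we use them.

## 2 Preliminaries

A *role* is a role name $r$ or its inverse $r^-$. Concepts are formed by the rule
$$C,D ::= \top \mid A \mid \{a\} \mid \neg C \mid C\sqcap D \mid \exists r.C,$$
with $A$ a concept name, $a$ an individual name, and $r$ a role. An $\mathcal{ALCHIO}$ *knowledge base (KB)* $\mathcal K=(\mathcal T,\mathcal A)$ has a finite TBox $\mathcal T$ of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$, and a finite ABox $\mathcal A$ of assertions $A(a)$ and $r(a,b)$. The fragment $\mathcal{EL}$ has no negation, nominals, inverse roles, or RIs.

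We use the usual semantics with standard names. Thus the set $\mathsf{Ind}$ of individual names in $\mathcal K$ is contained in every domain, and each name denotes itself. Elements of $\mathsf{Ind}$ are called *named*.

A *circumscription pattern* $\mathsf{CP}=(\prec,\mathsf M,\mathsf F,\mathsf V)$ divides the concept names into minimized, fixed, and varying ones, and has a strict partial order $\prec$ on $\mathsf M$. We write $\mathcal J<_{\mathsf{CP}}\mathcal I$ if

1. $\Delta^{\mathcal J}=\Delta^{\mathcal I}$;
2. $A^{\mathcal J}=A^{\mathcal I}$ for every $A\in\mathsf F$;
3. whenever $A\in\mathsf M$ and $A^{\mathcal J}\not\subseteq A^{\mathcal I}$, some $B\prec A$ has $B^{\mathcal J}\subsetneq B^{\mathcal I}$;
4. some $A\in\mathsf M$ has $A^{\mathcal J}\subsetneq A^{\mathcal I}$ and $B^{\mathcal J}=B^{\mathcal I}$ for every $B\prec A$.

A model $\mathcal I$ of $\mathcal K$ is *minimal* if $\mathcal K$ has no model $\mathcal J<_{\mathsf{CP}}\mathcal I$.

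A *CQ* is a conjunction of atoms $A(x)$ and $r(x,y)$ in which all but the answer variables are existentially quantified. A *UCQ* is a disjunction of CQs with the same answer variables, and an *AQ* is a query $A(x)$. The *evaluation problem* asks, given $\mathcal K$, $\mathsf{CP}$, a query $q(\bar x)$, and a tuple $\bar a$ of ABox individuals, whether $q(\bar a)$ holds in all minimal models of $\mathcal K$. For *data complexity*, $\mathcal T$, $\mathsf{CP}$, and $q(\bar x)$ are fixed.

We substitute $\bar a$ for $\bar x$ once and for all, and call the result $q$. A *match* of a CQ is an assignment of elements to its variables that makes all its atoms true. A *countermodel* is a minimal model in which $q$ is false.

**Example 1** (after Lutz and Manière 2024). Let $\mathcal T=\{A\sqsubseteq\exists r.\exists r.\exists r.A\}$ and $\mathcal A=\{A(a)\}$, and minimize $A$. Every minimal model has $A^{\mathcal I}=\{a\}$ and hence satisfies $\exists xyz\,(r(x,y)\wedge r(y,z)\wedge r(z,x))$. So an unraveling that preserves minimality must reuse $a$ instead of copying it.

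## 3 Between $\mathcal{ALCHIO}$ and $\mathcal{EL}$

We first characterize when a countermodel exists. We then estimate the cost of testing this characterization under each complexity measure, and match each estimate with a lower bound.

### 3.1 Fundamental Observations

Fix an $\mathcal{ALCHIO}$ KB $\mathcal K=(\mathcal T,\mathcal A)$, a pattern $\mathsf{CP}$, and a UCQ $q$. Let $\Sigma$ be the set of concept and role names in $\mathcal T$ or $q$.

**Lemma 1.** *The existence of a countermodel is unaffected if we restrict $\mathcal A$, $\mathsf{CP}$, and all interpretations to $\Sigma$, leaving $\mathsf{Ind}$ unchanged.*

We make this restriction throughout the upper bound proofs. Let $\mathsf{cl}$ consist of $\top$, all subconcepts of concepts in $\mathcal T$, and the concept names in $q$. Put $N=2^{|\mathsf{cl}|}\ge 2$.

The *type* $\mathsf{tp}_{\mathcal I}(d)$ of an element $d$ is the set of concepts from $\mathsf{cl}\cup\{\{a\}\mid a\in\mathsf{Ind}\}$ that hold at $d$. A named element is the only element of its type, and at most $N$ types are possible for unnamed elements. We write $\#_{\mathcal I}(t)\in\mathbb N\cup\{\infty\}$ for the number of elements of type $t$. For $d,e\in\Delta^{\mathcal I}$, we write $d\rightsquigarrow_r e$ if there is a pair $(d',e')\in r^{\mathcal I}$ with $\mathsf{tp}_{\mathcal I}(d')=\mathsf{tp}_{\mathcal I}(d)$ and $\mathsf{tp}_{\mathcal I}(e')=\mathsf{tp}_{\mathcal I}(e)$.

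The next lemma is the standard induction behind filtration.

**Lemma 2.** *Let $f:\Delta^{\mathcal J}\to\Delta^{\mathcal I}$ satisfy the following, for all $d,e\in\Delta^{\mathcal J}$ and roles $r$:*

- *(a) $d$ and $f(d)$ satisfy the same concept names and nominals;*
- *(b) if $(d,e)\in r^{\mathcal J}$, then $f(d)\rightsquigarrow_r f(e)$;*
- *(c) if $\exists r.C\in\mathsf{tp}_{\mathcal I}(f(d))$, then $d$ has an $r$-successor $d'$ in $\mathcal J$ with $f(d')\in C^{\mathcal I}$.*

*Then $\mathsf{tp}_{\mathcal J}(d)=\mathsf{tp}_{\mathcal I}(f(d))$ for all $d\in\Delta^{\mathcal J}$.*

This lets us move a model to another domain. Let $\mathcal I$ be a model of $\mathcal K$ and let $D\supseteq\mathsf{Ind}$. Let $f:D\to\Delta^{\mathcal I}$ be such that $f^{-1}(a)=\{a\}$ for all $a\in\mathsf{Ind}$ and the image of $f$ contains an element of every type realized in $\mathcal I$. The *pullback* $f^*\mathcal I$ has domain $D$ and
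$$A^{f^*\mathcal I}=f^{-1}(A^{\mathcal I}),\qquad r^{f^*\mathcal I}=\{(d,e)\mid f(d)\rightsquigarrow_r f(e)\}.$$
The second equation then also holds for inverse roles. Conditions (a) and (b) are immediate, and (c) holds because the type of any witness in $\mathcal I$ occurs in the image of $f$. So $f$ preserves types, and $f^*\mathcal I$ satisfies the CIs. It inherits the RIs and assertions directly from $\mathcal I$, and is therefore a model of $\mathcal K$.

The following lemma contains all that we need to know about minimality.

**Lemma 3.** *Let $\mathcal I$ and $\mathcal J$ be models of $\mathcal K$ that realize the same types, with $\min(\#_{\mathcal J}(t),N)\le\#_{\mathcal I}(t)$ for all $t$. If $\mathcal I$ is minimal, then so is $\mathcal J$.*

*Proof.* Suppose that $\mathcal J'<_{\mathsf{CP}}\mathcal J$ is a model of $\mathcal K$. Call $(\mathsf{tp}_{\mathcal J}(e),\mathsf{tp}_{\mathcal J'}(e))$ the *move* of $e\in\Delta^{\mathcal J}$. At most $\min(\#_{\mathcal J}(t),N)\le\#_{\mathcal I}(t)$ distinct moves have first component $t$. Hence there is a map $f:\Delta^{\mathcal I}\to\Delta^{\mathcal J}$ with $\mathsf{tp}_{\mathcal J}(f(d))=\mathsf{tp}_{\mathcal I}(d)$ for all $d$ whose image contains an element with each move.

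The pullback $\mathcal I'=f^*\mathcal J'$ is a model of $\mathcal K$ with domain $\Delta^{\mathcal I}$. For every concept name $A$,
$$A^{\mathcal I}=f^{-1}(A^{\mathcal J})\quad\text{and}\quad A^{\mathcal I'}=f^{-1}(A^{\mathcal J'}).$$
Since every move occurs in the image of $f$, we have $A^{\mathcal I'}\subseteq A^{\mathcal I}$ iff $A^{\mathcal J'}\subseteq A^{\mathcal J}$, and likewise for $\supseteq$. Conditions 2–4 of $<_{\mathsf{CP}}$ depend only on these inclusions. Thus $\mathcal I'<_{\mathsf{CP}}\mathcal I$, and $\mathcal I$ is not minimal. ∎

**Definition 1.** A *template* is a minimal model $\mathcal B$ of $\mathcal K$ with at most $|\mathsf{Ind}|+N^2$ elements. Its *core* $\Gamma$ is the set of elements whose type is realized fewer than $N$ times.

Note that $\mathsf{Ind}\subseteq\Gamma$. A template may well satisfy $q$. We shall obtain countermodels from it by unraveling, copying only elements outside the core. Fix a template $\mathcal B$ with core $\Gamma$.

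A *grounding* results from a CQ of $q$ by replacing some of its variables (possibly none or all) with elements of $\Gamma$, used as constants. Link two atoms of a grounding if they share a variable. The connected components are its *pieces*. In particular, an atom without variables is a piece by itself. A match of a piece is *strict* if it sends no variable into $\Gamma$. An interpretation *avoids* a set of pieces if none of them has a strict match in it.

**Definition 2.** A *spoiler* is a set of pieces that contains at least one piece of every grounding.

A match of a CQ of $q$ amounts to a grounding, which records the variables sent into $\Gamma$, together with a strict match of each of its pieces. These strict matches are independent, because distinct pieces share no variables. So for every $\mathcal J$ with $\Gamma\subseteq\Delta^{\mathcal J}$,
$$\mathcal J\not\models q\quad\text{iff}\quad\mathcal J\text{ avoids some spoiler.}\tag{$*$}$$

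Let $E$ be the set of concepts of the form $\exists r.C$ in $\mathsf{cl}$, viewed as an alphabet. Let $k=|q|\ge1$, so that every piece has at most $k$ atoms and at most $k$ variables.

**Definition 3.** Consider a labeling $\lambda$ of $E^*$ or of $E^{\le k}$ by elements of $\mathcal B$. A pair $(w,w\alpha)$ of its nodes is an *$r$-edge* if $\alpha=\exists r.C$ and $\lambda(w)\in\alpha^{\mathcal B}$. We require for each such edge that
$$(\lambda(w),\lambda(w\alpha))\in r^{\mathcal B}\quad\text{and}\quad\lambda(w\alpha)\in C^{\mathcal B}.$$
A labeling that meets this requirement is a *tree* if its domain is $E^*$, and a *window* if its domain is $E^{\le k}$. The *window of a tree $\lambda$ at $w$* is the map $v\mapsto\lambda(wv)$ on $E^{\le k}$.

A set $\Lambda$ of trees or windows defines an interpretation $\mathcal I_\Lambda$ by gluing along the core. Regard the nodes of different members of $\Lambda$ as distinct from each other and from the elements of $\Gamma$. For a node $u$, let $[u]$ be the label of $u$ if that label is in $\Gamma$, and let $[u]=u$ otherwise.

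- The domain consists of $\Gamma$ and all elements $[u]$.
- A core element satisfies the same concept names as in $\mathcal B$. Every other element satisfies the same concept names as its label.
- The roles are the least relations that satisfy the RIs and role assertions of $\mathcal K$ and have $([u],[v])\in r^{\mathcal I_\Lambda}$ for every $r$-edge $(u,v)$.

Since an RI has a single premise, each pair in a role derives from a single assertion or a single edge.

Given a spoiler $S$, call a window $\omega$ *safe* if $\mathcal I_{\{\omega\}}$ avoids $S$. Call a tree *safe* if all its windows are safe.

**Lemma 4.** *If $\Lambda$ is a non-empty set of safe trees, then $\mathcal I_\Lambda$ avoids $S$.*

*Proof.* Suppose that $p\in S$ has a strict match $h$ in $\mathcal I_\Lambda$. If $p$ is a variable-free concept atom, or a variable-free role atom that derives from an assertion, then $p$ holds in $\mathcal I_{\{\omega\}}$ for every window $\omega$. This contradicts safety.

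Otherwise, assign to each atom $A(x)$ of $p$ the node $h(x)$, and to each role atom an edge from which its image derives. Such an edge exists because $h$ sends no variable into $\mathsf{Ind}$. By strictness, the only node $u$ with $[u]=h(x)$ is $h(x)$ itself. So whenever an atom contains $x$, the node or edge assigned to it contains $h(x)$.

As $p$ is connected, the assigned nodes and edges form a connected subgraph of one tree, with at most $k$ edges. This subgraph lies in the window $\omega$ at its topmost node. Thus $p$ has a strict match in $\mathcal I_{\{\omega\}}$, again contradicting safety. ∎

Call $(\mathcal B,S)$ *good* if every element of $\mathcal B$ is the root label of a safe tree.

**Lemma 5.** *A countermodel exists iff there are a template $\mathcal B$ and a spoiler $S$ for it such that $(\mathcal B,S)$ is good.*

*Proof.* "$\Leftarrow$". Let $\Lambda$ consist of one safe tree for each root label, and put $\mathcal J=\mathcal I_\Lambda$. By Lemma 4 and $(*)$, $\mathcal J\not\models q$.

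Every element of $\mathcal J$ has the form $[u]$. Let $f$ send it to the label of $u$. This map satisfies Condition (a) of Lemma 2, since $\mathsf{Ind}\subseteq\Gamma$. It is a homomorphism to $\mathcal B$, by Definition 3 and because $\mathcal B$ satisfies the RIs and assertions. This gives (b). For (c), the witness for $\alpha\in E$ at $[u]$ is $[u\alpha]$. So $f$ preserves types, and $\mathcal J$ satisfies the CIs. It satisfies the RIs and the ABox by construction.

Moreover, $f$ is surjective and each core element has exactly one preimage. Hence $\mathcal J$ and $\mathcal B$ realize the same types, and every type $t$ has $\#_{\mathcal B}(t)\ge N$ or $\#_{\mathcal B}(t)=\#_{\mathcal J}(t)$. By Lemma 3, $\mathcal J$ is minimal.

"$\Rightarrow$". Let $\mathcal I$ be a countermodel. Choose $D\subseteq\Delta^{\mathcal I}$ with exactly $\min(\#_{\mathcal I}(t),N)$ elements of each type $t$, and let $\mathcal B$ be the pullback of $\mathcal I$ along the inclusion of $D$. Then $|D|\le|\mathsf{Ind}|+N^2$, and $\mathcal B$ is minimal by Lemma 3. So $\mathcal B$ is a template. By $(*)$, $\mathcal I$ avoids some spoiler $S$.

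Choose a type-preserving map $g:\Delta^{\mathcal I}\to D$ that is the identity on $D$. By the definition of pullbacks, $g$ is a homomorphism from $\mathcal I$ to $\mathcal B$. If $g(d)\in\Gamma$, then all elements of the type of $d$ were put into $D$, and so $g(d)=d$.

For $d\in\Delta^{\mathcal I}$ and $\alpha=\exists r.C\in E$, let $d\cdot\alpha$ be some $r$-successor of $d$ in $C^{\mathcal I}$ if there is one, and $d$ otherwise. Extend this notation to words, letter by letter. Then
$$\lambda_d(w)=g(d\cdot w)$$
defines a tree with root label $g(d)$. It remains to show that these trees are safe. The window of $\lambda_d$ at $w$ is the root window of $\lambda_{d\cdot w}$, so it suffices to consider the root window $\omega$ of an arbitrary $\lambda_d$.

Map $\mathcal I_{\{\omega\}}$ to $\mathcal I$ by fixing $\Gamma$ and sending $[w]$ to $d\cdot w$. This is well defined because $g(d\cdot w)\in\Gamma$ implies $g(d\cdot w)=d\cdot w$. The map preserves concept names and edges. Since $\mathcal I$ satisfies the RIs and assertions, it is a homomorphism. It sends no element outside $\Gamma$ into $\Gamma$, because $g$ fixes $\Gamma$. It therefore preserves strict matches, and so $\mathcal I_{\{\omega\}}$ avoids $S$. ∎

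### 3.2 Combined complexity

**Theorem 1.** *For circumscribed $\mathcal{ALCHIO}$ KBs, the combined complexity of UCQ evaluation is in 2ExpTime.*

By Lemma 5, we need a test for goodness. Call a window $\omega'$ an *$\alpha$-successor* of a window $\omega$ if $\omega'(v)=\omega(\alpha v)$ for all $v\in E^{\le k-1}$. Start with the set of all safe windows. As long as some window has no $\alpha$-successor in the set for some $\alpha\in E$, delete it.

**Lemma 6.** *The pair $(\mathcal B,S)$ is good iff every element of $\mathcal B$ is the root label of a surviving window.*

*Proof.* The windows of a safe tree supply successors for each other, so none of them is deleted.

Conversely, let $\omega_\varepsilon$ be a surviving window. Inductively choose $\omega_{w\alpha}$ to be a surviving $\alpha$-successor of $\omega_w$, and put $\lambda(w)=\omega_w(\varepsilon)$. Then $\lambda(wv)=\omega_w(v)$ for all $w$ and all $v\in E^{\le k}$. This follows by induction on $|v|$, the step being
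$$\lambda(w\alpha v)=\omega_{w\alpha}(v)=\omega_w(\alpha v).$$
Since $k\ge1$, every edge of $\lambda$ lies in one of these windows. So $\lambda$ is a safe tree with the same root label as $\omega_\varepsilon$. ∎

Put $b=|\Delta^{\mathcal B}|+1$ and $m=(|E|+1)^k$. There are at most $kb^k$ groundings and at most $k^2b^k$ pieces. A window has at most $m$ nodes, so there are at most $b^m$ windows. To check a window for safety, we try at most $(b+m)^k$ assignments per piece. Let $n$ be the size of the input. Given $\mathcal B$ and a set $S$ of pieces, we can thus decide whether $S$ is a spoiler and $(\mathcal B,S)$ is good in time
$$\mathrm{poly}\big(n,\ b^m,\ (b+m)^k\big).\tag{$**$}$$

*Proof of Theorem 1.* We have $|\mathsf{Ind}|+N^2\le2^{O(n)}$. Up to renaming of unnamed elements, there are $2^{2^{O(n)}}$ interpretations of at most this size. We list the models of $\mathcal K$ among them, and find the templates by comparing each with all models on the same domain. For each template we run the above test on all $2^{2^{O(n^2)}}$ sets of pieces. Since $b\le 2^{O(n)}$ and $m\le2^{O(n\log n)}$, the total time is $2^{2^{O(n^2)}}$. By Lemma 5, the query is entailed iff no test succeeds. ∎

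The bound is tight already for $\mathcal{EL}$. Like LMN, we reduce from query evaluation with closed concept names (Ngo, Ortiz, and Šimkus 2016), relativize the TBox, and add a dormant match of the query that is activated when closure is violated. Our simplification is to assert the minimized name at every individual and to place the dormant match on a single individual. The minimal models can then be described at once.

**Theorem 2.** *For circumscribed $\mathcal{EL}$ KBs with one minimized and no fixed concept name, CQ evaluation is 2ExpTime-hard in combined complexity.*

### 3.3 Data complexity

The same test gives the second upper bound.

**Theorem 3.** *For circumscribed $\mathcal{ALCHIO}$ KBs, the data complexity of UCQ evaluation is in $\Pi_2^P$.*

*Proof.* Now $\Sigma$, $N$, $k$, and $m$ are constant. So templates and sets of pieces have polynomial size, and $(**)$ is polynomial. Guess an interpretation $\mathcal B$ with at most $|\mathsf{Ind}|+N^2$ elements and a set $S$ of pieces. Check in polynomial time that $\mathcal B$ is a model of $\mathcal K$. Check with one call to an NP oracle that $\mathcal K$ has no model $\mathcal B'<_{\mathsf{CP}}\mathcal B$. Finally, test that $S$ is a spoiler and $(\mathcal B,S)$ is good. By Lemma 5, this decides the existence of a countermodel in $\Sigma_2^P$. ∎

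For hardness, we keep two devices of LMN. The minimized name freezes the values of the outer variables of a quantified Boolean formula, and a pair of existential restrictions exposes unintended witnesses. Two changes shorten the reduction. Every individual carries a truth value, which removes the need to penalize named witnesses. A dummy variable replaces the clause-by-clause evaluation of the formula.

**Theorem 4.** *For circumscribed $\mathcal{EL}$ KBs with one minimized and no fixed concept name, AQ evaluation is $\Pi_2^P$-hard in data complexity.*

Together, Theorems 1–4 show that CQ and UCQ evaluation are 2ExpTime-complete in combined complexity and $\Pi_2^P$-complete in data complexity for every DL between $\mathcal{EL}$ and $\mathcal{ALCHIO}$.

## 4 Conclusion

The two requirements on a countermodel can be certified separately. A small template certifies minimality, and windows of bounded depth certify that the query fails. Once the template and the spoiler are chosen, a deterministic elimination suffices, which is why one algorithm is optimal under both complexity measures. The proof relies on pullbacks, which add role edges freely. As it stands, it therefore does not cover number restrictions or role disjointness.

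## A Proofs for Section 3.1

*Proof of Lemma 1.* Symbols outside $\Sigma$ affect neither $\mathcal T$ nor $q$, so only minimality needs an argument.

Let $\mathcal I$ be a minimal model of the original KB, and suppose that the restricted KB has a model preferred to the $\Sigma$-reduct of $\mathcal I$. Interpreting the other symbols as in $\mathcal I$ turns it into a model of the original KB that is preferred to $\mathcal I$. This is impossible, so the reduct is minimal.

Conversely, let $\mathcal I$ be a minimal model of the restricted KB. Expand it to a model $\mathcal I^+$ of the original KB by giving each symbol outside $\Sigma$ exactly its asserted instances. Suppose that $\mathcal J<_{\mathsf{CP}}\mathcal I^+$ is a model of the original KB. No name outside $\Sigma$ can have a strictly smaller extension in $\mathcal J$. So the shrinking names required by Conditions 3 and 4 belong to $\Sigma$. The $\Sigma$-reduct of $\mathcal J$ is then preferred to $\mathcal I$, a contradiction. ∎

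*Proof of Lemma 2.* Concept names and nominals are covered by (a). For the other $C\in\mathsf{cl}$, we show by induction that $d\in C^{\mathcal J}$ iff $f(d)\in C^{\mathcal I}$. The Boolean cases are immediate.

If $f(d)\in(\exists r.C)^{\mathcal I}$, then $d\in(\exists r.C)^{\mathcal J}$ by (c) and induction. Conversely, let $(d,e)\in r^{\mathcal J}$ with $e\in C^{\mathcal J}$. By induction, $f(e)\in C^{\mathcal I}$. By (b), there is $(d',e')\in r^{\mathcal I}$ such that $d'$ has the type of $f(d)$ and $e'$ has the type of $f(e)$. Then $e'\in C^{\mathcal I}$, so $\exists r.C$ holds at $d'$, and hence at $f(d)$. ∎

## B Proofs for Section 3.2

In this appendix and the next, $M$ is minimized and all other names vary. So $\mathcal J<_{\mathsf{CP}}\mathcal I$ means that the domains agree and $M^{\mathcal J}\subsetneq M^{\mathcal I}$.

*Proof of Theorem 2.* For a set $\Theta$ of concept names, call a model $\mathcal I$ of $(\mathcal T,\mathcal A)$ *$\Theta$-closed* if $A^{\mathcal I}=\{a\mid A(a)\in\mathcal A\}$ for all $A\in\Theta$. We use the following result of Ngo, Ortiz, and Šimkus (2016), in the same form as LMN.

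> Given an $\mathcal{EL}$ KB $(\mathcal T,\mathcal A)$, a finite set $\Theta$ of concept names, and a CQ $q$ without answer variables, it is 2ExpTime-hard to decide whether $q$ holds in all $\Theta$-closed models.

We may assume $\mathcal A\ne\emptyset$, by adding an assertion over fresh names if necessary. Let $\mathsf{Ind}$ be the set of individuals in $\mathcal A$. Take a fresh individual $z$, fresh concept names $M$ and $X$, and fresh role names $u_A$ for $A\in\Theta$. Put $Z=\mathsf{Ind}\cup\{z\}$. Let $C^X$ result from $C$ by recursively replacing each $\exists r.D$ with $\exists r.(X\sqcap D^X)$.

The TBox $\mathcal T'$ consists of
$$\begin{aligned}
&X\sqcap C^X\sqsubseteq D^X&&\text{for }C\sqsubseteq D\in\mathcal T,\\
&A\sqsubseteq M\quad\text{and}\quad\exists u_A.A\sqsubseteq X&&\text{for }A\in\Theta.
\end{aligned}$$
The ABox $\mathcal A'$ extends $\mathcal A$ with

- $M(a)$ for $a\in Z$, and $X(a)$ for $a\in\mathsf{Ind}$;
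- $A(z)$ and $r(z,z)$ for all concept names $A$ and role names $r$ in $q$;
- $u_A(z,a)$ for all $A\in\Theta$ and $a\in\mathsf{Ind}$ with $A(a)\notin\mathcal A$.

The CQ $q'$ extends $q$ with $X(x)$ for each variable $x$.

On every domain containing $Z$, we obtain a model of $(\mathcal T',\mathcal A')$ by interpreting all concept names as $Z$ and all role names as $Z\times Z$. Indeed, every $\mathcal{EL}$ concept then holds throughout $Z$, and no left-hand side of a CI holds outside $Z$. Hence the minimal models are exactly the models in which $M$ is interpreted as $Z$.

For an interpretation $\mathcal J$ with $X^{\mathcal J}\neq\emptyset$, let $\mathcal J_X$ be its restriction to $X^{\mathcal J}$. By induction on $C$, we have $C^{\mathcal J_X}=(X\sqcap C^X)^{\mathcal J}$. So $\mathcal J$ satisfies the first line of $\mathcal T'$ iff $\mathcal J_X\models\mathcal T$. Also, $\mathcal J\models q'$ iff $\mathcal J_X\models q$.

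**Claim.** *The query $q$ fails in some $\Theta$-closed model of $(\mathcal T,\mathcal A)$ iff $q'$ fails in some minimal model of $(\mathcal T',\mathcal A')$.*

"$\Rightarrow$". Let $\mathcal I$ be a $\Theta$-closed model in which $q$ fails, with $z\notin\Delta^{\mathcal I}$ and the fresh symbols empty. Obtain $\mathcal J$ by adding the element $z$ and the assertions of $\mathcal A'$, and setting $X^{\mathcal J}=\Delta^{\mathcal I}$. Then $\mathcal J_X$ agrees with $\mathcal I$ on the original symbols, and $M^{\mathcal J}=Z$. For $A\in\Theta$, closure gives $A^{\mathcal J}\subseteq Z$ and $(\exists u_A.A)^{\mathcal J}=\emptyset$. So $\mathcal J$ is a minimal model in which $q'$ fails.

"$\Leftarrow$". Let $\mathcal J$ be a minimal model in which $q'$ fails. Then $\mathcal J_X$ is a model of $(\mathcal T,\mathcal A)$ in which $q$ fails. Moreover $z\notin X^{\mathcal J}$, since otherwise sending all variables to $z$ would match $q'$. Let $A\in\Theta$ and $d\in A^{\mathcal J_X}$. Then $d\in M^{\mathcal J}\setminus\{z\}=\mathsf{Ind}$. If $A(d)\notin\mathcal A$, then the assertion $u_A(z,d)$ would force $z\in X^{\mathcal J}$. Thus $\mathcal J_X$ is $\Theta$-closed. ∎

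## C Proofs for Section 3.3

*Proof of Theorem 4.* It is $\Sigma_2^P$-hard to decide whether a sentence $\exists\bar x\,\forall\bar y\,\psi$ is true, where $\psi$ is a disjunction of *terms*, each a conjunction of three literals (Stockmeyer 1976). Add a new variable $y_0$ to $\bar y$ and the term $y_0\wedge y_0\wedge y_0$ to $\psi$. This does not change the truth of the sentence. We construct a KB that has a countermodel for $\mathsf{Goal}(y_0)$ iff the sentence is true.

The TBox is independent of the sentence:
$$\begin{aligned}
&(1)&&\mathsf{Var}\sqsubseteq\exists\mathsf{val}.(M\sqcap P)\sqcap\exists\mathsf{val}.(M\sqcap Q)\\
&(2)&&\exists\mathsf{pos}.\exists\mathsf{val}.\mathsf{True}\sqsubseteq\mathsf{Sat},\qquad\exists\mathsf{neg}.\exists\mathsf{val}.\mathsf{False}\sqsubseteq\mathsf{Sat}\\
&(3)&&\mathsf{Keep}\sqcap\mathsf{Sat}\sqsubseteq M,\qquad\exists\mathsf{term}.(\exists l_1.\mathsf{Sat}\sqcap\exists l_2.\mathsf{Sat}\sqcap\exists l_3.\mathsf{Sat})\sqsubseteq M\\
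&(4)&&\exists\mathsf{val}.(P\sqcap Q)\sqsubseteq\mathsf{Goal}.
\end{aligned}$$

The individuals are $0$, $1$, $1'$, $c$, the terms of $\psi$, and three individuals $v,v^+,v^-$ for each variable $v$. Here $v^+$ and $v^-$ stand for the literals $v$ and $\neg v$. The ABox contains

- $M(0)$, $M(1)$, $M(1')$, $P(0)$, and $Q(0)$;
- $\mathsf{False}(0)$, and $\mathsf{True}(a)$ for every individual $a\ne0$;
- $\mathsf{Var}(v)$, $\mathsf{pos}(v^+,v)$, and $\mathsf{neg}(v^-,v)$ for every variable $v$;
- $\mathsf{Keep}(x^+)$ and $\mathsf{Keep}(x^-)$ for every $x\in\bar x$;
- $\mathsf{term}(c,\tau)$ and $l_j(\tau,\ell_j)$, $j=1,2,3$, for every term $\tau=\ell_1\wedge\ell_2\wedge\ell_3$.

For a valuation $\beta$ of all variables, let $M_\beta$ consist of $0,1,1'$, the literals over $\bar x$ that are true under $\beta$, and also $c$ if $\beta\models\psi$. The following hold on every domain that contains the individuals.

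**(i)** *For each $\beta$, there is a model $\mathcal I_\beta$ in which $M$ is $M_\beta$ and $\mathsf{Goal}$ is the set of false variables.* Start from the ABox, and put $1$ into $P$ and $1'$ into $Q$. Add $\mathsf{val}$-edges from each true variable to $1$ and $1'$, and from each false variable to $0$. Then close under (2)–(4).

**(ii)** *For each unnamed element $w$, there is a model in which $M$ is $\{0,1,1',w\}$.* Start from the ABox, and put $w$ into $M$, $P$, and $Q$. Add a $\mathsf{val}$-edge from each variable to $w$, and close under (4). Since $w$ is in neither $\mathsf{True}$ nor $\mathsf{False}$, the CIs (2) and (3) hold vacuously.

**(iii)** *If $\mathcal I$ is a model and all elements of $M^{\mathcal I}$ are named, then $M_\beta\subseteq M^{\mathcal I}$ for some $\beta$.* Let $\beta$ make $v$ true iff $v$ has a $\mathsf{val}$-successor in $\mathsf{True}^{\mathcal I}$. By (1), every other variable has the $\mathsf{val}$-successor $0$. So all true literals are in $\mathsf{Sat}^{\mathcal I}$ by (2), and (3) gives the inclusion.

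**Claim.** *The sentence is true iff there is a countermodel for $\mathsf{Goal}(y_0)$.*

"$\Rightarrow$". Choose $\beta$ so that its restriction to $\bar x$ satisfies $\forall\bar y\,\psi$ and $y_0$ is true. Consider $\mathcal I_\beta$ on the domain that consists of the individuals only. It does not satisfy $\mathsf{Goal}(y_0)$. If it were not minimal, (iii) would give a valuation $\gamma$ with $M_\gamma\subsetneq M_\beta$. This inclusion forces $\gamma$ to agree with $\beta$ on $\bar x$. But then $\gamma\models\psi$, and so $M_\gamma=M_\beta$, a contradiction.

"$\Leftarrow$". Let $\mathcal I$ be a countermodel. By (ii) and minimality,
$$\text{if }M^{\mathcal I}\text{ contains an unnamed element }w,\text{ then }M^{\mathcal I}=\{0,1,1',w\}.\tag{$\dagger$}$$
By (1), $y_0$ has $\mathsf{val}$-successors $d\in(M\sqcap P)^{\mathcal I}$ and $d'\in(M\sqcap Q)^{\mathcal I}$. Since $y_0\notin\mathsf{Goal}^{\mathcal I}$, (4) implies that $d\neq d'$ and that neither is $0$. By $(\dagger)$, at least one of them is named, and hence belongs to $\mathsf{True}^{\mathcal I}$. The term $y_0\wedge y_0\wedge y_0$ now gives $c\in M^{\mathcal I}$, by (2) and (3). Using $(\dagger)$ again, all elements of $M^{\mathcal I}$ are named.

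By (iii), (i), and minimality, $M^{\mathcal I}=M_\beta$ for some $\beta$. Let $\gamma$ be any valuation that agrees with $\beta$ on $\bar x$. As $c\in M_\beta$, we have $M_\gamma\subseteq M_\beta$. By (i) and minimality, equality holds. So $c\in M_\gamma$, that is, $\gamma\models\psi$. Hence $\exists\bar x\,\forall\bar y\,\psi$ is true. ∎
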